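# A short proof of strong convergence of an ergodic-type method for split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Wen, Chen and Lu on a viscosity method for a system of split variational inclusions and countably many nonexpansive mappings in Hilbert spaces. A common solution is assumed to exist, and the parameters $1=\alpha_0>\alpha_1>\cdots$ tend to zero and have divergent sum. One separation argument produces a quadratic correction to the squared distance from the limit, and the corrected quantity satisfies a one-step contraction inequality. The proof uses no asymptotic regularity, weak convergence, demiclosedness principle or auxiliary lemma on real sequences. It also doubles the admissible range of the step size. A few more lines remove the summability condition on the averaging weights, provided that the weights of the resolvent steps stay away from zero.

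Keywords: Split variational inclusion, nonexpansive mapping, Halpern iteration, viscosity method, separation theorem.

*2020 MSC:* 47H09, 47H10, 47J22, 47J25.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $I$ is the identity. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. We write $\mathrm{Fix}(S)$ for the set of fixed points of $S$, and $J_\lambda^M=(I+\lambda M)^{-1}$, $\lambda>0$, for the resolvent of a maximal monotone operator $M$.

Let $B$ and $B_1,\dots,B_m$ be maximal monotone operators on $H_1$ and $H_2$, respectively, and let $A_1,\dots,A_m:H_1\to H_2$ be bounded and linear. The associated system of split variational inclusions asks for a point of

$$\mathscr S=\{x\in H_1:\ 0\in Bx\ \text{ and }\ 0\in B_j(A_jx)\ \text{ for } j=1,\dots,m\}.$$

Byrne et al. [5] studied problems of this kind in 2012. In 2014, Kazmi and Rizvi [9] combined the case $m=1$ with the fixed point problem of one nonexpansive mapping, using the viscosity method of Moudafi [12]. In 2017, Wen, Chen and Lu [16] took a contraction $f$ and nonexpansive mappings $S_1,S_2,\dots$, and introduced the scheme

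$$\begin{cases}u_{n,j}=J_\lambda^B\big[x_n-\epsilon A_j^*(I-J_\lambda^{B_j})A_jx_n\big],\quad j=1,\dots,m,\\ y_n=\beta_{n,0}x_n+\sum_{j=1}^m\beta_{n,j}u_{n,j},\\ x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_iy_n.\end{cases}\tag{1.1}$$

Their main result [16, Theorem 3.1] gives strong convergence to a point of

$$\Omega=\mathscr S\cap\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)$$

when $\Omega\ne\emptyset$, under conditions on the parameters recalled in Section 3. It contains Wittmann's theorem [17] on Halpern's iteration [8] in the case of strictly decreasing parameters.

The proof in [16] follows the usual plan for such results:

1. Compare consecutive iterates and apply Xu's lemma on real sequences [18], to get $x_{n+1}-x_n\to0$.
2. Deduce asymptotic regularity, that is, that the fixed point residuals tend to zero.
3. Extract a weakly convergent subsequence and show, by demiclosedness, that its limit is a solution.
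4. Apply Xu's lemma again, to the squared distance from the expected limit.

The shortest route through earlier results that we know combines the theorem of Aoyama, Kimura, Takahashi and Toyoda [1] on sequences of nonexpansive mappings with Suzuki's reduction of viscosity methods to Halpern's iteration [14]. This moves the work into [1], where asymptotic regularity is again proved from a summability condition. Kohlenbach [10] and Ferreira, Leuştean and Pinto [7] removed weak compactness from Wittmann's argument, but kept asymptotic regularity. So does the recent proof of Dumitru and Leuştean [6], which relies on convergence of Browder's implicit path. Maingé's technique [11] avoids step 1 when the mappings decrease the distance to a solution by a definite amount. That property fails here, for instance when $S_i=-I$.

Our purpose is to replace all four steps by one separation lemma and one inequality. If $q$ is the expected limit, Lemma 2.1 supplies a nonnegative quadratic function $\varphi$ such that

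$$\tfrac12\|x_n-q\|^2+\alpha_n\varphi(x_n)$$

eventually contracts, up to an error as small as we please. Since consecutive iterates are never compared, we can also drop the hypothesis $\sum_n|\beta_{n,j}-\beta_{n-1,j}|<\infty$ of [16] (Theorem 3.2).

The model for Lemma 2.1 is Riesz's proof of the mean ergodic theorem [13], in which a vector orthogonal to the fixed space of a linear contraction $T$ is approximated by vectors $z-Tz$. The half-space description of a fixed point set is standard [3]. The telescoping inequality at the end of the lemma is familiar from proofs of Baillon's ergodic theorem [2, 15]. Lemma 2.2 combines Bruck's infinite convex combination [4] with the usual estimate for a split step [5], and inequality (3.3) is standard for viscosity methods [19]. Our contribution, which we have not seen elsewhere, is the use of separation to construct $\varphi$, and the convergence argument that results.

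## 2. Preliminaries

We use three textbook results [3]. The first is Banach's contraction principle.

The second is the projection theorem. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $q=P_Cx$ exactly when $q\in C$ and $\langle x-q,p-q\rangle\le0$ for all $p\in C$. In particular, if $K$ is a closed convex cone and $\xi\notin K$, then $\xi-P_K\xi$ *separates* $\xi$ from $K$: its inner product with $\xi$ is positive, and its inner product with each element of $K$ is nonpositive.

The third is that a resolvent $J=J_\lambda^M$ is single-valued and everywhere defined. Put $Q=I-J$. Then $Qx=0$ if and only if $0\in Mx$. Since $Qx\in\lambda M(Jx)$, monotonicity gives $\langle Jx-Jy,Qx-Qy\rangle\ge0$, and hence

$$\|Qx-Qy\|^2\le\langle x-y,Qx-Qy\rangle,\qquad\|Jx-Jy\|^2+\|Qx-Qy\|^2\le\|x-y\|^2.\tag{2.1}$$

The following lemma is the key to the proof.

**Lemma 2.1.** *Let $T:H_1\to H_1$ be nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. Suppose that $q\in\mathrm{Fix}(T)$ and $v\in H_1$ satisfy $\langle v,p-q\rangle\le0$ for all $p\in\mathrm{Fix}(T)$. Then, for every closed ball $D$ centered at $q$ and every $\delta>0$, there is a finite sum $\varphi(x)=\sum_kt_k\|x-z_k\|^2$, with $t_k\ge0$ and $z_k\in H_1$, such that*

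$$\langle v,Tx-q\rangle+\varphi(Tx)\le\varphi(x)+\delta,\quad\forall x\in D.\tag{2.2}$$

*Proof.* For $z\in H_1$, consider the affine function

$$h_z(y)=\|y-Tz\|^2-\|y-z\|^2=\langle a_z,y\rangle+b_z,$$

where $a_z=2(z-Tz)$ and $b_z=\|Tz\|^2-\|z\|^2$. Since $T$ is nonexpansive and $h_y(y)=\|y-Ty\|^2$,

$$\mathrm{Fix}(T)=\{y:\ h_z(y)\le0\ \text{ for all } z\in H_1\}.\tag{2.3}$$

This set is closed and convex.

After a translation we may assume that $q=0$, so that $b_z\le0$ for all $z$. Let $K\subset H_1\times\mathbb R$ be the closure of the set of finite nonnegative combinations of the pairs $(a_z,b_z)$. If $(v,0)\notin K$, separation gives a pair $(p,s)$ with

$$\langle v,p\rangle>0,\qquad\langle a_z,p\rangle+sb_z\le0\quad\text{for all } z.$$

These inequalities remain true when $s$ is increased, so we may take $s>0$. Then $p/s\in\mathrm{Fix}(T)$ by (2.3), while $\langle v,p/s\rangle>0$. This contradicts the hypothesis, so $(v,0)\in K$.

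As $D$ is bounded, there are therefore finitely many $t_k\ge0$ and $z_k$ such that

$$\langle v,y\rangle\le\sum_kt_kh_{z_k}(y)+\delta,\quad\forall y\in D.$$

For $x\in D$, take $y=Tx\in D$ and use $h_z(Tx)\le\|x-z\|^2-\|Tx-z\|^2$. This gives (2.2). □

Next we write $\Omega$ as the fixed point set of a single mapping. Put $L=\max_j\|A_j\|^2$ and $U_0=I$, and for $1\le j\le m$ put

$$Q_j=I-J_\lambda^{B_j},\qquad G_j=I-\epsilon A_j^*Q_jA_j,\qquad U_j=J_\lambda^BG_j.$$

Thus $y_n=\sum_{j=0}^m\beta_{n,j}U_jx_n$ in (1.1).

**Lemma 2.2.** *Suppose that $\Omega\ne\emptyset$, $\epsilon>0$ and $\epsilon L<2$. Then each $U_j$ is nonexpansive and fixes every point of $\Omega$. If $\beta_0\ge0$, $\beta_1,\dots,\beta_m>0$ and $w_1,w_2,\ldots>0$ satisfy $\sum_j\beta_j=\sum_iw_i=1$, then*

$$V=\sum_{j=0}^m\beta_jU_j\quad\text{and}\quad T=\sum_{i=1}^\infty w_iS_iV$$

*are nonexpansive, and $\mathrm{Fix}(T)=\Omega$.*

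*Proof.* Let $1\le j\le m$ and $\kappa=\epsilon(2-\epsilon L)>0$. With $r=Q_jA_jx-Q_jA_jy$, the first inequality of (2.1) gives

$$\|G_jx-G_jy\|^2=\|x-y\|^2-2\epsilon\langle A_jx-A_jy,r\rangle+\epsilon^2\|A_j^*r\|^2\le\|x-y\|^2-\kappa\|r\|^2.$$

So $U_j$ is nonexpansive. Let $p\in\Omega$. Then $Q_jA_jp=0$ and $G_jp=U_jp=p$, and the second inequality of (2.1) yields

$$\|U_jx-p\|^2\le\|x-p\|^2-\Delta_j(x),\qquad\Delta_j(x):=\kappa\|Q_jA_jx\|^2+\|G_jx-U_jx\|^2.\tag{2.4}$$

The series defining $Tx$ converges because $\|S_iVx-p\|\le\|x-p\|$. The convex combinations $V$ and $T$ are nonexpansive and fix $p$.

Conversely, let $Tx=x$, that is, $\sum_iw_i(S_iVx-x)=0$. Expanding the squares, and then using convexity of $\|\cdot\|^2$ and (2.4), we get

$$\begin{aligned}\sum_iw_i\|S_iVx-x\|^2&=\sum_iw_i\|S_iVx-p\|^2-\|x-p\|^2\\&\le\|Vx-p\|^2-\|x-p\|^2\le-\sum_{j=1}^m\beta_j\Delta_j(x).\end{aligned}$$

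Hence $\Delta_j(x)=0$ for all $j\ge1$ and $S_iVx=x$ for all $i$. The former gives $Q_jA_jx=0$ and then $x=G_jx=U_jx=J_\lambda^Bx$. Thus $x\in\mathscr S$ and $Vx=x$. The latter now reads $S_ix=x$. □

## 3. Main results

**Theorem 3.1.** *Let $B$, $B_j$, $A_j$ be as in Section 1. Let $f$ be a $\rho$-contraction and $S_1,S_2,\dots$ nonexpansive mappings on $H_1$, with $\Omega\ne\emptyset$. Let $\lambda>0$, $\epsilon>0$ and $\epsilon L<2$. Assume that*

(i) *$1=\alpha_0>\alpha_1>\alpha_2>\cdots$, $\ \alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\beta_{n,j}\ge0$ and $\sum_{j=0}^m\beta_{n,j}=1$;*

(iii) *the limits $\beta_j=\lim_n\beta_{n,j}$ exist, and $\beta_1,\dots,\beta_m>0$.*

*Then, for every $x_1\in H_1$, the sequence (1.1) converges in norm to the unique point $q\in\Omega$ satisfying*

$$\langle f(q)-q,p-q\rangle\le0,\quad\forall p\in\Omega.\tag{3.1}$$

This contains [16, Theorem 3.1]. That theorem assumes $\lambda<1$ and $\epsilon L<1$, with the same $L$, since the spectral radius of $A_j^*A_j$ is $\|A_j\|^2$. It also assumes $\liminf_n\beta_{n,j}>0$ and $\sum_n|\beta_{n,j}-\beta_{n-1,j}|<\infty$, which imply (iii). The strict decrease assumed in [16] must be read as including $\alpha_1<\alpha_0$. The proof there uses this inequality, and the statement is false without it (Example 4.1).

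*Proof.* Take $V$ and $T$ from Lemma 2.2, with $\beta_j$ as in (iii) and $w_i=\alpha_{i-1}-\alpha_i$. Note that $\sum_{i\le n}w_i=1-\alpha_n$ and $\sum_{i>n}w_i=\alpha_n$. The set $\Omega=\mathrm{Fix}(T)$ is closed and convex, and (3.1) says that $q$ is a fixed point of the contraction $P_\Omega f$. So $q$ exists and is unique. Put $v=f(q)-q$ and $\tau_n=(1-\rho)\alpha_n$.

Let $D$ be the closed ball about $q$ of radius $R=\max\{\|x_1-q\|,\|v\|/(1-\rho)\}$. It is invariant under every $U_j$ and $S_i$, and under $f$ because $\rho R+\|v\|\le R$. Hence it contains every $x_n$ and $Tx_n$. From

$$x_{n+1}-Tx_n=\sum_{i\le n}w_i(S_iy_n-S_iVx_n)+\sum_{i>n}w_i\big(f(x_n)-S_iVx_n\big)$$

we obtain

$$e_n:=\|x_{n+1}-Tx_n\|\le\|y_n-Vx_n\|+2R\alpha_n.\tag{3.2}$$

Since $\|y_n-Vx_n\|\le R\sum_j|\beta_{n,j}-\beta_j|$, it follows that $e_n\to0$.

Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $b=\alpha_nv$. Convexity of $\|\cdot\|^2$ and $\|y_n-q\|\le\|x_n-q\|$ then give

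$$\begin{aligned}\|x_{n+1}-q\|^2-2\alpha_n\langle v,x_{n+1}-q\rangle&\le\Big\|\alpha_n\big(f(x_n)-f(q)\big)+\sum_{i\le n}w_i(S_iy_n-q)\Big\|^2\\&\le\alpha_n\rho^2\|x_n-q\|^2+(1-\alpha_n)\|y_n-q\|^2\\&\le(1-\tau_n)\|x_n-q\|^2.\end{aligned}\tag{3.3}$$

Now fix $\delta>0$, take $\varphi$ from Lemma 2.1, and put

$$E_n=\tfrac12\|x_n-q\|^2+\alpha_n\varphi(x_n).$$

Let $\ell$ be a Lipschitz constant on $D$ for the quadratic function $y\mapsto\langle v,y-q\rangle+\varphi(y)$. Using first (3.3), $\alpha_{n+1}\le\alpha_n$ and $\varphi\ge0$, and then (2.2) at $x_n$, we find

$$\begin{aligned}E_{n+1}&\le\tfrac12(1-\tau_n)\|x_n-q\|^2+\alpha_n\big[\langle v,x_{n+1}-q\rangle+\varphi(x_{n+1})\big]\\&\le\tfrac12(1-\tau_n)\|x_n-q\|^2+\alpha_n\big[\varphi(x_n)+\delta+\ell e_n\big]\\&=(1-\tau_n)E_n+\alpha_n\big[\delta+\ell e_n+\tau_n\varphi(x_n)\big].\end{aligned}\tag{3.4}$$

As $\varphi$ is bounded on $D$, the last bracket is at most $2\delta$ for all large $n$. For those $n$, with $\eta=2\delta/(1-\rho)$,

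$$E_{n+1}-\eta\le(1-\tau_n)(E_n-\eta).\tag{3.5}$$

Since $0<\tau_n<1$ and $\sum_n\tau_n=\infty$, iterating (3.5) gives $\limsup_nE_n\le\eta$. Hence $\limsup_n\|x_n-q\|^2\le4\delta/(1-\rho)$. As $\delta$ was arbitrary, $x_n\to q$. □

This completes the proof of the theorem of [16]. By keeping a term that was discarded in (3.3), we can even let the weights oscillate.

**Theorem 3.2.** *Theorem 3.1 remains true if (iii) is replaced by the condition $\liminf_n\beta_{n,j}>0$ for $j=1,\dots,m$.*

*Proof.* Define $V$ and $T$ with $\beta_0=0$ and $\beta_1=\dots=\beta_m=1/m$. Inequalities (3.2)–(3.4) still hold, since convergence of the weights was used only to show that $e_n\to0$.

Put $r_n=\max_j\|U_jx_n-x_n\|$. Both $y_n$ and $Vx_n$ lie within $r_n$ of $x_n$, so $e_n\le2r_n+2R\alpha_n$ by (3.2). For $j\ge1$, the Cauchy–Schwarz inequality gives

$$\|x-U_jx\|^2\le\big(\epsilon\sqrt L\,\|Q_jA_jx\|+\|G_jx-U_jx\|\big)^2\le(1+\epsilon^2L/\kappa)\,\Delta_j(x).$$

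By (2.4) and the hypothesis on the weights, there is therefore $c>0$ such that, for all large $n$,

$$(1-\alpha_n)\big(\|x_n-q\|^2-\|y_n-q\|^2\big)\ge(1-\alpha_n)\sum_{j=1}^m\beta_{n,j}\Delta_j(x_n)\ge2cr_n^2.$$

So we may subtract $2cr_n^2$ from the last line of (3.3), and $cr_n^2$ from the last line of (3.4). Since $2\ell\alpha_nr_n-cr_n^2\le\ell^2\alpha_n^2/c$,

$$E_{n+1}\le(1-\tau_n)E_n+\alpha_n\big[\delta+(2\ell R+\ell^2/c)\alpha_n+\tau_n\varphi(x_n)\big].$$

The bracket tends to $\delta$. Thus (3.5) holds for all large $n$, and we conclude as before. □

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, if $f\equiv u$ is constant, then $x_n\to P_\Omega u$. In particular, for $f\equiv0$ the limit is the element of $\Omega$ of minimum norm.*

*Proof.* For $f\equiv u$, inequality (3.1) characterizes $P_\Omega u$. □

## 4. Examples

Two examples explain the role of condition (i). In both, $H_1=H_2=\mathbb R$, $m=1$, $B=B_1=0$, $A_1=I$, $\lambda=\epsilon=\beta_{n,0}=\beta_{n,1}=\frac12$, $f\equiv1$ and $x_1=1$. Then $\mathscr S=\mathbb R$ and $y_n=x_n$.

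**Example 4.1.** Let $S_1=0$ and $S_i=I$ for $i\ge2$, so that $\Omega=\{0\}$. Take $\alpha_0=1$ and $\alpha_n=1/n$ for $n\ge1$. Then $S_1$ has weight zero in (1.1), and $x_n=1$ for all $n$. So the inequality $\alpha_1<\alpha_0$ is needed. In general, when $\alpha_1=1$, the proofs above apply with $S_1$ deleted from the definitions of $T$ and $\Omega$.

**Example 4.2.** Let $S_i=-I$ for all $i$. Then $T=-I$, $q=0$, $v=1$, and the iteration is

$$x_{n+1}=\alpha_n-(1-\alpha_n)x_n.$$

Here (2.2) holds with equality for $\delta=0$ and $\varphi(x)=\frac14(x-1)^2$. Under (i), the quantity $\frac12x_n^2+\frac14\alpha_n(x_n-1)^2$ therefore tends to zero by (3.5).

If instead $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n\ge2$, then $x_n=(-1)^{n+1}$, although $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. So the monotonicity used in the first line of (3.4) cannot simply be omitted. In particular, the single-mapping corollary [16, Theorem 3.3], which is printed without it, needs a hypothesis of this kind.
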